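# All-but-a-Few: Near-Optimal Isotropy for Word Representations by Nulling Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nulling a few directions is a standard way to make word vectors more isotropic. We determine how much it can achieve when words are compared by cosine. We measure anisotropy by the largest mean squared cosine between a query and the vocabulary.

For $n$ vectors in general position in $\mathbb R^d$, with $d-D$ and $n/d$ large, nulling $D$ suitable directions brings the anisotropy down to $(1+o(1))/\min(D+1,d-D)$. This bound is tight. Under the same conditions, an orthogonal projection onto $(\frac12-\epsilon)d$ dimensions puts the vectors in approximate radial isotropic position, and the constant $\frac12$ is optimal. Removing the top principal components, in contrast, can leave the anisotropy arbitrarily close to 1.

For arbitrary nonzero vectors and $D\le0.9d$, we give a randomized algorithm that is within an absolute constant factor of every competing choice of $D$ directions. Its running time is polynomial in $n$, $d$ and the logarithm of the largest factor by which the competitor shortens a word.

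## 1 Introduction

Word representations are usually compared by the angles between them. Learned representations tend to share a few dominating directions, which then account for much of every cosine (Ethayarajh, 2019; Timkey and van Schijndel, 2021). Mu and Viswanath (2018) proposed to subtract the mean and null the top $D$ principal components. They found that this *all-but-the-top* operation improves many benchmarks. They interpreted it as a step towards isotropy, on the basis of a Taylor expansion of the partition function.

That interpretation leaves three questions open. Can every representation be made isotropic by nulling directions? How many directions are needed? Which ones should they be? We answer these questions for the geometry of cosines.

**Observation.** For unnormalized vectors, the Courant–Fischer theorem says that nulling the top components minimizes the largest remaining variance. Cosines behave differently, for two reasons.

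- Each word is divided by its length *after* the projection. A word that loses most of its length is magnified again.
- A direction that was negligible before the projection can dominate afterwards, however many components were removed.

**Implication.** The nulled directions have to be computed from a covariance in which each word is weighted by its inverse squared length after nulling. This is a fixed point problem. The directions should also be tilted away from the top eigenvectors, so that some of the dominant energy is moved into weak directions.

**Results.** Let $\Lambda$ denote the anisotropy described in the abstract.

- *How many directions.* Suppose that any $D+1$ word vectors are linearly independent, and that $d-D$ and $n/d$ are large. Then some nulling of $D$ directions has $\Lambda\le(1+o(1))/\min(D+1,d-D)$ (Theorem 2.3), and this is tight (Proposition 2.1). Lengths and condition numbers do not enter.
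- *Full isotropy.* Under the same conditions, nulling slightly more than half of the directions makes all remaining eigenvalues of the normalized vectors' second moment equal up to a factor $1+o(1)$. Nulling slightly fewer than half does not suffice.
- *Which directions.* For any nonzero vectors and $D\le0.9d$, a reweighting iteration followed by a random tilt is optimal for the given vocabulary up to an absolute constant. The comparison is with nullings that shorten no word by more than a factor $1/\gamma$, and the cost grows as $\log(1/\gamma)$ (Theorem 2.2).
- *Self-normalization.* Rescale the processed vectors to length $R$. For large $D\le d/2$ and large vocabularies in general position, the partition function score of Mu and Viswanath can always be brought close to 1 when $e^R\ll D$. When $e^R\gg D$ and $R\le d/2$, it cannot (Corollary 3.1).

**Related Work.** Isotropy is a postulate in the generative model of Arora et al. (2016). Other postprocessings use general linear maps; see Yokoi et al. (2024) for frequency-weighted whitening. An invertible linear map can make normalized vectors in general position exactly isotropic (Tyler, 1987; Forster, 2002). This is called *radial isotropic position*, and there are efficient algorithms for it (Artstein-Avidan et al., 2020; Jambulapati et al., 2025). Such a map may rescale every direction by a different amount. An orthogonal projection cannot do so.

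For a fixed quadratic form, it is classical that pairing large eigenvalues with small ones gives a subspace of half the dimension on which the form is scalar (see Choi et al., 2006). Our tilt builds on this pairing. Here, however, the form depends on the subspace.

The closest result for that setting is Theorem 2 of Dol'nikov and Karasev (2011). For $k$ twice a prime power and $d$ large enough, they show that every continuous field of quadratic forms on the $k$-dimensional subspaces of $\mathbb R^d$ is scalar somewhere. For distributions with a density this gives exact radial isotropy, but with no explicit bound on $d$ for general $k$. We obtain approximate isotropy with $d\approx2k$. Klartag (2010) obtains the stronger property of approximate spherical symmetry, using a general linear map onto a logarithmic number of dimensions.

The iteration in our algorithm is the regularized Tyler iteration (Chen et al., 2011; Ollila and Tyler, 2014). Our contribution there is its comparison with the best nulling. Step 2 of Appendix A is the usual argument for randomized range finders (Halko et al., 2011).

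## 2 Postprocessing

Let $v(w)\in\mathbb R^d$ be nonzero vectors indexed by a vocabulary of $n$ words. They may have been centered beforehand. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a matrix $T$ that sends no word to zero, put
$$
u(w)=\frac{Tv(w)}{|Tv(w)|},\qquad \Sigma(T)=\frac1n\sum_w u(w)u(w)^\top,\qquad \Lambda(T)=\|\Sigma(T)\|.
$$
Thus $\Lambda(T)$ is the largest mean squared cosine between a query and the processed words. It bounds both the mean cosine and the mean squared cosine of two independent random words. It does not depend on the lengths $|v(w)|$.

We consider two classes of maps. In both, no word may be sent to zero.

- A *nulling* of $D$ directions is an orthogonal projection $P$ of rank $k=d-D$.
- A *damping* of $D$ directions is a $d\times d$ matrix $T$ with $T^\top T\preceq I$ and $\operatorname{rank}(I-T^\top T)\le D$. Its *floor* is $\min_w|Tv(w)|/|v(w)|$.

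Every nulling is a damping. Since $\Sigma$ has trace one, $\Lambda(T)\ge1/d$ and $\Lambda(P)\ge1/k$. Equality in the second bound means that $\Sigma(P)=P/k$, which is radial isotropic position.

**Limits of Nulling.** A single example shows both what no nulling can do and how the top components can fail.

**Proposition 2.1.** *Let $n>d>D\ge0$ and $\epsilon>0$. There are $n$ vectors with mean zero, any $d$ of them linearly independent, with the following properties.*

*(a) Every nulling of $D$ directions has $\Lambda\ge\frac{1-D/n}{D+1}-\epsilon$.*

*(b) For every $j<d$, nulling the top $j$ principal components gives $\Lambda\ge1-\epsilon$.*

The proof is in Appendix D.

### 2.1 Algorithm

The first routine caps the spectrum of a given matrix by nulling $D$ random directions. For a symmetric matrix $X$, we write $X_+$ for its positive part.

> **Algorithm 1: Random tilt.**
>
> **Input:** $A\succeq0$; a level $\tau>0$ exceeded by at most $D$ eigenvalues of $A$; a tolerance $\epsilon$.
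>
> 1. Replace $A$ by $A/\tau$. Put $\eta=\epsilon^3/400$ and $S=((I-A)_++\eta I)^{1/2}$.
> 2. Choose $F\in\mathbb R^{d\times D}$ with $FF^\top=(A-I)_+$.
> 3. Draw independent standard Gaussian matrices $G,H\in\mathbb R^{d\times D}$, and put
> $$O=SG(G^\top S^2G)^{-1/2},\qquad Y=F+SO+\eta d^{-1/2}(I+A)^{1/2}H.$$
>
> **Output:** the orthogonal projection $P$ whose kernel is the column space of $Y$.

The second routine finds the matrix to be capped.

> **Algorithm 2: Postprocessing.**
>
> **Input:** word vectors; $D$; an accuracy $\xi\in(0,1]$; a floor $\gamma\in(0,1]$.
>
> For $\lambda=(1+\xi)^i/d$, $i=0,1,\dots$, do the following.
>
> 1. Starting from $M_0=I$, compute
> $$A_j=\frac1n\sum_w\frac{v(w)v(w)^\top}{v(w)^\top M_jv(w)},\qquad M_{j+1}=\Big(I+\frac{A_j}{2\lambda}\Big)^{-1}.$$
> Stop at the first $j$ with $v(w)^\top M_jv(w)\le(1+\xi)\,v(w)^\top M_{j+1}v(w)$ for all $w$.
> 2. Reject $\lambda$ if there is no such $j\le d\log(1+d/\gamma^2)/\log(1+\xi)$, or if $A_j$ has more than $D$ eigenvalues above $2\lambda$.
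>
> **Output**, at the first $\lambda$ not rejected: $T_*=\min(2M_{j+1},I)^{1/2}$, with the minimum taken eigenvalue by eigenvalue, and the projection $P_*$ given by Algorithm 1 on $(A_j,2\lambda,1/10)$.

**Theorem 2.2.** *Let the word vectors be arbitrary nonzero vectors, and let $1\le D\le0.9d$. Let $\Lambda^*$ be the minimum of $\Lambda$ over dampings of $D$ directions with floor at least $\gamma$. Then $T_*$ is a damping of $D$ directions, and*
$$\Lambda(T_*)\le4(1+\xi)^2\Lambda^*.$$
*The projection $P_*$ is almost surely a nulling of $D$ directions. With probability at least $1/2$,*
$$\Lambda(P_*)\le C_0\Lambda^*,$$
*where $C_0$ is an absolute constant. The algorithm computes $O(\xi^{-2}d\log d\,\log(d/\gamma))$ weighted covariances, inverses and eigendecompositions.*

The proof is in Appendix B.

**Significance of the Tilt.** Take $v=(\delta g_1,\delta^2g_2,\delta^3g_3)$, with $g$ standard Gaussian and $\delta$ small. Nulling $e_1$ leaves $(\delta^2g_2,\delta^3g_3)$, so almost all words are nearly collinear. Nulling $e_1-\delta e_3$ leaves approximately $(\delta^2g_2,\delta^2g_1)$, which is isotropic. The two nulled directions differ by an angle of about $\delta$.

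**Discussion.** Theorem 2.2 is an approximate Courant–Fischer principle for cosines: the best value over all subspaces is read off from the $(D+1)$-th eigenvalue of a reweighted covariance. Letting $\gamma\to0$ also shows that, for $D\le0.9d$, damping is never more than a constant factor better than nulling.

### 2.2 How Far Postprocessing Can Round towards Isotropy

Our main theorem gives the worst case with its sharp constant.

**Theorem 2.3.** *For every $\epsilon>0$ there is $k_0$ with the following property. Suppose that $k=d-D\ge k_0$, that $n\ge k_0d$, and that any $D+1$ word vectors are linearly independent.*

*(a) Some nulling $P$ of $D$ directions has*
$$\Lambda(P)\le\frac{1+\epsilon}{\min(D+1,\;d-D)}.$$

*(b) If $k\le(\frac12-\epsilon)d$, some nulling $P$ of $D$ directions has*
$$\frac{1-\epsilon}{k}P\preceq\Sigma(P)\preceq\frac{1+\epsilon}{k}P.$$

Part (a) matches Proposition 2.1(a) and the bound $\Lambda\ge1/k$. It applies to every $D$, including $D=1$, once $d-D$ is large. If $k\ge(\frac12+\epsilon)d$ and $d$, $n/d$ are large, Proposition 2.1(a) gives $k\Lambda>1+\epsilon$ for every nulling of its vocabulary. So the constant $\frac12$ in part (b) cannot be increased.

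The idea of the proof is as follows. Given weights on the words, Algorithm 1 caps the weighted covariance and makes many of its eigenvalues nearly equal to the cap. We want each weight to be the inverse squared length of the projected word. These lengths are random, but they concentrate, and their means are continuous in the weights. Brouwer's theorem then gives consistent weights. The details are in Appendices A and C.

## 3 Postprocessing and Self-Normalization

Mu and Viswanath score a representation by the ratio of the smallest to the largest value of its partition function on the unit sphere. This ratio tends to 1 when all vectors are shrunk, so we fix their length. For a nulling $P$ and $R>0$, put
$$
Z(c)=\sum_w\exp\big(R\,c^\top u(w)\big),\qquad \mathcal I_R(P)=\frac{\min_cZ(c)}{\max_cZ(c)},
$$
where $c$ ranges over the unit vectors in the range of $P$.

**Corollary 3.1.** *Consider a sequence of problems with $D\to\infty$, $D\le d/2$ and $n/d\to\infty$, in which any $D+1$ word vectors are linearly independent.*

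*(a) If $e^R/D\to0$, every such sequence of vocabularies has nullings of $D$ directions with $\mathcal I_R\to1$.*

*(b) If $e^R/D\to\infty$ and $R\le d/2$, there are such vocabularies for which $\mathcal I_R\to0$ uniformly over all nullings of $D$ directions.*

The threshold is therefore at length $R=\log D$. The proof is in Appendix D.

## 4 Conclusion

For large vocabularies in general position, nulling $D\le d/2$ directions guarantees anisotropy about $1/(D+1)$, and no smaller value. Nulling just over half of the directions guarantees approximate radial isotropy. The top principal components carry no such guarantee, while a reweighted and tilted version of them is optimal up to a constant.

Some questions remain open. Theorem 2.3 is an existence result, and Algorithm 2 attains it only up to a constant factor. We do not know whether *exact* radial isotropy is possible in proportional dimension. The constants $C_0$ and $k_0$ from our proofs are large. Finally, the results concern geometry, and we make no claim about downstream accuracy.

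---

# Appendix

## A Analysis of the Random Tilt

We use two standard facts (Davidson and Szarek, 2001).

- **(G1)** Take an $a\times b$ standard Gaussian matrix with $a,b\le d$. Its norm exceeds $3\sqrt d$ with probability at most $e^{-d/2}$. If $|a-b|\ge\epsilon d$, the least of its $\min(a,b)$ singular values is below $\epsilon\sqrt d/4$ with probability at most $e^{-\epsilon^2d/32}$.
- **(G2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2L^2)}$.

Let $P$ be the output of Algorithm 1, and let $a_1\ge\dots\ge a_d$ be the eigenvalues of the input $A$. Define
$$
\mathcal E=\{\|H\|\le3\sqrt d\},\qquad m(v)^2=\mathbb E\big[\mathbf 1_{\mathcal E}|Pv|^2\big],\qquad q(v)=v^\top(I+A/\tau)^{-1}v.
$$
Given $G$, the matrix $Y$ has a density. So if $D<d$, then almost surely $P$ has rank $d-D$ and sends none of the finitely many words to zero.

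**Lemma A.1.** *For $0<\epsilon\le1/10$ there are $c\in(0,1)$ and $d_0$, depending only on $\epsilon$, such that the following hold whenever $d\ge d_0$, $1\le D\le(1-\epsilon)d$ and $a_{D+1}\le\tau$.*

*(i) On $\mathcal E$, we have $PAP\preceq(1+\epsilon)\tau P$, and $|Pv|^2\le3q(v)$ for all $v$.*

*(ii) Suppose that $r<d$, $a_r\ge\tau$ and $|r+D-d|\ge\epsilon d$. With probability at least $1-e^{-cd}$, the range of $P$ contains a subspace of dimension $\min(r,d-D)$ on which $x^\top Ax\ge(1-\epsilon)\tau|x|^2$.*

*(iii) For each $v\ne0$, we have $m(v)^2\ge c\,q(v)$. With probability at least $1-e^{-cd}$,*
$$(1-\epsilon)m(v)^2\le|Pv|^2\le(1+\epsilon)m(v)^2.$$

*(iv) The number $m(v)$ does not depend on the choice of $F$, and it is continuous in $(A,\tau)$.*

### A.1 Proof of Lemma A.1

Rescale so that $\tau=1$. Put $J=(I+A)^{-1/2}$ and $|x|_+=|J^{-1}x|$. We have
$$
A-I=FF^\top-S^2+\eta I,\qquad \|JF\|\le1,\qquad \eta I\preceq S^2\preceq2I,\qquad O^\top O=I.
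$$

**Step 1: the cap.** Work on $\mathcal E$, and let $x$ be in the range of $P$. Since $Y^\top x=0$,
$$|F^\top x+O^\top Sx|\le3\eta|x|_+.$$
Also $|F^\top x|\le|x|_+$ and $|O^\top Sx|\le2|x|_+$. So the squares of these two norms differ by at most $9\eta|x|_+^2$. It follows that
$$
\Big|\,x^\top(A-I)x-\eta|x|^2+\big|(I-OO^\top)Sx\big|^2\Big|\le9\eta|x|_+^2. \tag{1}
$$
Since $|x|_+^2=|x|^2+x^\top Ax$, this gives
$$x^\top Ax\le\frac{1+10\eta}{1-9\eta}|x|^2\le(1+\epsilon)|x|^2.$$
In particular $|x|_+^2\le3|x|^2$, and so $v^\top x\le|Jv|\,|x|_+\le\sqrt{3q(v)}\,|x|$. Taking $x=Pv$ completes the proof of (i).

**Step 2: many eigenvalues reach the cap.** Let $V_1$ be spanned by the top $r$ eigenvectors of $A$. Then $S^2=\eta I$ on $V_1$. Let $G_0$ be the $(d-r)\times D$ block of $G$ corresponding to $V_1^\perp$. By (G1), outside an event of exponentially small probability, $\mathcal E$ holds, $\|G\|\le3\sqrt d$, and $G_0$ has full rank with least singular value at least $\epsilon\sqrt d/4$.

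The space $W=V_1+\operatorname{range}G$ then has dimension $\min(r+D,d)$. For $x\in W$, let $z$ be the shortest vector such that $G_0z$ is the component of $x$ in $V_1^\perp$. Then
$$
x=x_1+Gz,\qquad x_1\in V_1,\qquad |z|\le\frac{4|x|}{\epsilon\sqrt d},\qquad |x_1|\le\frac{13|x|}{\epsilon}.
$$
Since $(I-OO^\top)SG=0$,
$$|(I-OO^\top)Sx|^2\le|Sx_1|^2\le169\,\eta\,\epsilon^{-2}|x|^2.$$
The intersection of $W$ with the range of $P$ has dimension at least $\min(r,d-D)$. On this intersection, (1) gives
$$x^\top Ax\ge(1-169\eta\epsilon^{-2}-27\eta)|x|^2\ge(1-\epsilon)|x|^2.$$
This proves (ii).

**Step 3: a fixed word is not shortened too much.** Scale $v$ so that $y=Jv$ is a unit vector, that is, $q(v)=1$. Put
$$\tilde Y=JY=JF+JSO+\eta d^{-1/2}H.$$
On $\mathcal E$ we have $\|\tilde Y\|\le3$.

Let $\Pi$ be the projection onto $y^\perp$, and let $t=(\eta/100)^{2/\epsilon}$. Fix $G$ and a unit vector $z$. Then $\Pi\tilde Yz$ is Gaussian in dimension $d-1$, with covariance $(\eta^2/d)I$. Bounding its density gives
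$$\Pr\big(|\Pi\tilde Yz|\le2t\big)\le(5t/\eta)^{d-1}.$$
The unit sphere of $\mathbb R^D$ has a $(t/3)$-net with at most $(7/t)^D$ points. For $d\ge2/\epsilon$,
$$(7/t)^D(5t/\eta)^{d-1}\le(35/\eta)^d\,t^{\epsilon d/2}\le e^{-d}.$$
Hence, on $\mathcal E$ and outside an event of probability at most $e^{-d}$,
$$
|\Pi\tilde Yz|\ge t|z|\qquad\text{for all }z\in\mathbb R^D. \tag{2}
$$

Next we express $|Pv|$ through bounded matrices. Substituting $x=J\tilde x$ gives
$$|Pv|=\max\{y^\top\tilde x:\ \tilde Y^\top\tilde x=0,\ |J\tilde x|\le1\}.$$
On $\mathcal E$, Step 1 shows that every feasible point has $|\tilde x|\le2$. Let $h$ be the support function of the set $\{\tilde x:|J\tilde x|\le1,\ |\tilde x|\le2\}$. It is a norm with $|\cdot|\le h\le2|\cdot|$. By the duality between subspaces and quotients, on $\mathcal E$ we have
$$
|Pv|=\min_z h(y-\tilde Yz). \tag{3}
$$
When (2) also holds, a minimizer $z$ satisfies $t|z|\le|y-\tilde Yz|\le|Pv|\le2$. Moreover,
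$$1=|y|\le|Pv|+3|z|\le(1+3/t)|Pv|.$$
Therefore
$$
|z|\le2/t,\qquad |Pv|\ge t/4. \tag{4}
$$

**Step 4: concentration.** Put $s=\epsilon\sqrt{\eta d}/4$. Let $O'$ be the matrix of operator norm at most 1 that is nearest to $SG/s$ in Frobenius norm. It is obtained by clipping the singular values at 1. So $O'=O$ whenever the least singular value of $G$ is at least $\epsilon\sqrt d/4$.

Projection onto a convex set is 1-Lipschitz, so $G\mapsto O'$ is $(\sqrt2/s)$-Lipschitz. Consequently
$$
\phi(G,H)=\min_{|z|\le2/t}h\big(y-(JF+JSO'+\eta d^{-1/2}H)z\big)
$$
is $(L/\sqrt d)$-Lipschitz, where $L$ depends only on $\epsilon$.

Let $\mathcal E_v$ be the event on which $\mathcal E$ and (2) hold, $O'=O$, and $|\phi-\mathbb E\phi|\le\epsilon t/100$. By (G1), (G2) and Step 3, its probability is at least $1-e^{-cd}$ for a suitable $c$ and large $d$.

On $\mathcal E_v$, (3) and (4) give $|Pv|=\phi\ge t/4$. So any two values of $|Pv|^2$ on $\mathcal E_v$ have ratio at most $(1+0.08\epsilon)^2$. By (i), the rest of $\mathcal E$ contributes at most $3e^{-cd}$ to $m(v)^2$. For large $d$ it follows that $m(v)^2\ge t^2/32$, and that $|Pv|^2$ lies between $(1-\epsilon)m(v)^2$ and $(1+\epsilon)m(v)^2$ on $\mathcal E_v$. After decreasing $c$, this is (iii).

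**Step 5: continuity.** Any two choices of $F$ differ by right multiplication by an orthogonal matrix $U$. Replacing $(F,G,H)$ by $(FU,GU,HU)$ replaces $Y$ by $YU$. This preserves $P$, $\mathcal E$ and the law of $(G,H)$. So $m(v)$ does not depend on $F$.

Now take a convergent sequence of admissible inputs with an admissible limit. Every subsequence has a further subsequence along which the matrices $F$ converge, and their limit is a valid choice for the limiting input. For almost every $(G,H)$, the matrices $Y$ then converge to a matrix of full rank, so the projections converge. Bounded convergence gives (iv). ∎

## B Proof of Theorem 2.2

We may assume that all word vectors have unit length. For $M\succeq0$ with $v(w)^\top Mv(w)>0$ for all $w$, write
$$A(M)=\frac1n\sum_w\frac{v(w)v(w)^\top}{v(w)^\top Mv(w)}.$$
The map $A(\cdot)$ reverses the semidefinite order, and $\Sigma(T)=TA(T^\top T)T^\top$.

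**Step 1: the iterates dominate every competitor.** Let $T$ be a damping with floor at least $\gamma$ and $\Lambda(T)\le\lambda$. Put $N=T^\top T$. Then $N\preceq I$ and $N^{1/2}A(N)N^{1/2}\preceq\lambda I$. Hence
$$N^{1/2}\big(I+A(N)/\lambda\big)N^{1/2}\preceq2I,$$
which is equivalent to $N/2\preceq(I+A(N)/\lambda)^{-1}$.

We claim that $M_j\succeq N/2$ for all $j$. This holds for $j=0$. If it holds for $j$, then $A_j\preceq2A(N)$, and so
$$M_{j+1}\succeq\big(I+A(N)/\lambda\big)^{-1}\succeq N/2.$$

**Step 2: this $\lambda$ is not rejected.** The matrix $N$ has eigenvalue 1 with multiplicity at least $d-D$. By Step 1, $M_{j+1}$ has at least $d-D$ eigenvalues that are at least $1/2$. Thus $A_j$ has at most $D$ eigenvalues above $2\lambda$.

The update preserves the semidefinite order and $M_1\preceq M_0$, so the sequence $M_j$ decreases. At a step where the stopping rule fails, some eigenvalue of $M_{j+1}^{-1}M_j$ exceeds $1+\xi$, and all of them are at least 1. The determinant therefore drops by a factor of more than $1+\xi$.

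On the other hand, $v(w)^\top M_jv(w)\ge\gamma^2/2$, so $\|A_j\|\le2/\gamma^2$. Since $\lambda\ge1/d$, this gives $\det M_{j+1}\ge(1+d/\gamma^2)^{-d}$. So the iteration stops within the allowed number of steps.

Since $1/d\le\Lambda^*\le1$, the accepted value satisfies $\lambda\le(1+\xi)\Lambda^*$. The stated operation count follows.

**Step 3: the outputs.** Let $\lambda$ and $j$ be the accepted values. The matrix $T_*$ is invertible, and it differs from $I$ only on the eigenvectors of $A_j$ with eigenvalue above $2\lambda$. So it is a damping of $D$ directions.

We have $M_{j+1}\preceq T_*^2\preceq2M_{j+1}$, and these matrices commute with $A_j$. The stopping rule gives
$$\Sigma(T_*)\preceq(1+\xi)T_*A_jT_*\preceq2(1+\xi)A_jM_{j+1}\preceq4(1+\xi)\lambda I.$$
This proves the first bound.

For $P_*$, apply Lemma A.1 with $\epsilon=1/10$ and $\tau=2\lambda$. Here $q(v)=v^\top M_{j+1}v$. If $d<d_0$, then $\Lambda(P_*)\le1\le d_0\Lambda^*$, so assume that $d\ge d_0$.

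By (iii) and Markov's inequality, with probability at least $1/2$ the event $\mathcal E$ holds and all but a fraction $4e^{-cd}$ of the words satisfy
$$|P_*v|^2\ge0.9c\,v^\top M_{j+1}v\ge0.45c\,v^\top M_jv.$$
Then (i) gives
$$\Lambda(P_*)\le\frac{\|P_*A_jP_*\|}{0.45c}+4e^{-cd}\le\frac{5\lambda}{c}+4e^{-cd}.$$
Since $1/d\le\lambda\le2\Lambda^*$, the right side is at most an absolute constant times $\Lambda^*$. ∎

## C Proof of Theorem 2.3

We may assume that the word vectors have unit length and that $\epsilon$ is small. It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$, where the implied constant is absolute. The case $D=0$ is trivial.

**Step 1: reductions.** Suppose that $D>d/2$ in part (a). We first project onto a generic subspace of dimension $2k$. Any $k+1$ words remain linearly independent, and $k$ directions remain to be nulled. Similarly, if $k<d/3$ in part (b), we first project onto a generic subspace of dimension $3k$. Any $2k+1$ words remain independent. Successive orthogonal projections onto nested subspaces compose to an orthogonal projection. So two cases remain.

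- *Case A:* $1\le D\le d/2$. Put $r=\min(D+1,\lfloor(1-\epsilon)d\rfloor-D)$. Then $(1-O(\epsilon))(D+1)\le r\le k$.
- *Case B:* $(\frac12+\epsilon)d\le D\le\frac23d$. Put $r=D+1$. Then $r\ge k$.

In both cases $r\le D+1$, $|r+D-d|\ge\epsilon d$ and $D\le2k$.

**Step 2: consistent weights.** Fix $\delta>0$. For weights $\omega$ in the cube $[1/(1+\delta),1/\delta]^n$, put
$$A=\frac1n\sum_w\omega_w\,v(w)v(w)^\top,\qquad \tau=a_r(A).$$
The words span at least $D+1\ge r$ dimensions, so $\tau>0$. Also $a_{D+1}\le\tau$, so Lemma A.1 applies.

By (iv), the map
$$\omega\longmapsto\Big(\frac1{m(v(w))^2+\delta}\Big)_w$$
is continuous. It sends the cube into itself, because $0\le m(v(w))\le1$. By Brouwer's theorem it has a fixed point. From now on $\omega$ is such a fixed point.

**Step 3: a good realization.** Call a word *typical* if it satisfies the two-sided estimate in (iii). By Markov's inequality, for large $d$ there is a realization $P=P_\delta$ of rank $k$ for which $\mathcal E$ and the conclusion of (ii) hold, and at most a fraction $e^{-cd/2}$ of the words are atypical. Put
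$$\Sigma_\delta=\frac1n\sum_w\frac{Pv(w)v(w)^\top P}{|Pv(w)|^2+\delta}.$$

For a typical word, $\omega_w(|Pv(w)|^2+\delta)$ lies in $[1-\epsilon,1+\epsilon]$. For every word, (i) and (iii) give $\omega_w|Pv(w)|^2\le3/c$. So the atypical words contribute trace at most $(3/c)e^{-cd/2}$ to each of $PAP$ and $\Sigma_\delta$. For large $d$ this is at most $\epsilon/d$. Hence
$$
\frac{1}{1+\epsilon}\Big(PAP-\frac\epsilon dP\Big)\preceq\Sigma_\delta\preceq\frac{1}{1-\epsilon}PAP+\frac\epsilon dP. \tag{5}
$$

Since $\operatorname{tr}\Sigma_\delta\le1$, (5) gives $\operatorname{tr}(PAP)\le1+2\epsilon$. By (ii), $\operatorname{tr}(PAP)\ge(1-\epsilon)\tau\min(r,k)$. Combining these with (i) and (5), we obtain
$$
\tau\le\frac{1+O(\epsilon)}{\min(r,k)},\qquad \|\Sigma_\delta\|\le\frac{1+O(\epsilon)}{\min(r,k)}. \tag{6}
$$
In Case B the subspace in (ii) is the whole range of $P$. So in that case we also have
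$$
\|\Sigma_\delta-\tau P\|\le O(\epsilon)/k. \tag{7}
$$
None of these bounds, nor the required size of $d$, depends on $\delta$.

**Step 4: removing $\delta$.** Let $\delta\to0$ along a subsequence on which $P_\delta$, $\tau$ and each summand of $\Sigma_\delta$ converge. Write $P_0$, $\tau_0$ and $\Sigma_0$ for the limits.

Call a word *lost* if $P_0v(w)=0$. The kernel of $P_0$ has dimension $D$. By the independence assumption, the number $\ell$ of lost words is at most $D$, and their vectors are linearly independent.

For every other word, the summand converges to $u(w)u(w)^\top$, computed with $P_0$. Thus $\Sigma_0=\Sigma'+\Sigma''$, where $\Sigma'$ is the exact contribution of the words that are not lost. The matrix $\Sigma''$ is positive semidefinite, is supported on the range of $P_0$, and has trace at most $\ell/n$.

The bounds (6) and (7) pass to the limit. Moreover $1-D/n\le\operatorname{tr}\Sigma_0\le1$, and we may assume that $n\ge2d/\epsilon$. In Case B, taking traces in (7) therefore gives $\tau_0=(1+O(\epsilon))/k$. Hence
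$$
\|\Sigma_0-P_0/k\|\le O(\epsilon)/k\qquad\text{in Case B}. \tag{8}
$$

**Step 5: restoring the lost words.** Choose an orthonormal eigenbasis of $\Sigma''$ in the range of $P_0$, with eigenvalues $\sigma_1,\dots,\sigma_k$. Assign the $i$-th eigenvector to $\lfloor n\sigma_i\rfloor$ of the lost words. This is possible because $\sum_i n\sigma_i\le\ell$. At most $D\le2k$ lost words remain, and we assign each eigenvector to at most two of them. If $f(w)$ is the eigenvector assigned to $w$, then
$$\Big\|\frac1n\sum_{w\text{ lost}}f(w)f(w)^\top-\Sigma''\Big\|\le\frac2n\le\frac\epsilon k.$$

The lost vectors are independent, so there is a linear map $K$ from the kernel of $P_0$ to its range with $Kv(w)=f(w)$ for every lost $w$. For $\beta>0$, let $Q_\beta$ be the orthogonal projection with kernel
$$\{x-\beta Kx:\ x\in\ker P_0\}.$$
It has rank $k$, and $Q_\beta\to P_0$ as $\beta\to0$. For a lost word, $Q_\beta v(w)=\beta Q_\beta f(w)$, and the direction of this vector tends to $f(w)$.

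So $Q_\beta$ is a nulling for small $\beta$, and
$$\Sigma(Q_\beta)\longrightarrow\Sigma'+\frac1n\sum_{w\text{ lost}}f(w)f(w)^\top.$$
This limit is within $\epsilon/k$ of $\Sigma_0$. For small $\beta$, (6) now gives part (a) and (8) gives part (b). ∎

## D Proofs of Proposition 2.1 and Corollary 3.1

### D.1 Proof of Proposition 2.1

Choose generic vectors $g(w)\in\mathbb R^d$ subject to having mean zero. Since $n>d$, any $d$ of them are independent. Whiten them, so that their covariance is $I$. Then apply a generic rotation, so that all their coordinates are nonzero and any $D+1$ of them remain independent when restricted to the first $D+1$ coordinates. For small $\delta>0$, put
$$v(w)=\big(\delta g_1(w),\ \delta^2g_2(w),\ \dots,\ \delta^dg_d(w)\big).$$

(a) Let $V$ be the span of $e_1,\dots,e_{D+1}$. By compactness there is $\kappa>0$, independent of $\delta$, such that every unit vector $x\in V$ has $|x^\top g(w)|\ge\kappa$ for all but at most $D$ words.

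Let $P$ be a nulling of $D$ directions. Its range contains a unit vector $x\in V$. Therefore, for all but at most $D$ words,
$$|Pv(w)|\ge|x^\top v(w)|\ge\kappa\delta^{D+1}.$$
On the other hand, $Pv(w)$ is within distance $\delta^{D+2}|g(w)|$ of the subspace $PV$. The mean of $|g(w)|^2$ is $d$. So the trace of $\Sigma(P)$ on $PV$ is at least $1-D/n-d\delta^2/\kappa^2$. Since $\dim PV\le D+1$, the claim follows for small $\delta$.

(b) The covariance of the $v(w)$ is $\operatorname{diag}(\delta^{2i})$. Nulling the top $j$ components therefore deletes the first $j$ coordinates. As $\delta\to0$, every $u(w)$ tends to $\pm e_{j+1}$, so $\Lambda\to1$. ∎

### D.2 Proof of Corollary 3.1

(a) For $|s|\le1$ we have $e^{Rs}\le1+Rs+s^2e^R$. For a unit vector $c$, the mean of $(c^\top u(w))^2$ is at most $\Lambda=\Lambda(P)$. So the mean of $c^\top u(w)$ is at most $\sqrt\Lambda$ in absolute value. Using Jensen's inequality for the lower bound, we get
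$$e^{-R\sqrt\Lambda}\le Z(c)/n\le1+R\sqrt\Lambda+\Lambda e^R.$$
Theorem 2.3 provides a nulling with $\Lambda=O(1/D)$. If $e^R/D\to0$, both bounds tend to 1.

(b) Divide the words as evenly as possible into $D+1$ groups. Place the vectors of the $i$-th group in general position within distance $\delta$ of $e_i$.

Every nulling $P$ of $D$ directions has $\sum_{i\le D+1}|Pe_i|^2\ge1$. So $|Pe_i|^2\ge1/(D+1)$ for some $i$. Put $c=Pe_i/|Pe_i|$. If $\delta$ is small enough in terms of $D$ and $R$, every word in group $i$ has $R\,c^\top u(w)\ge R-1$. Hence
$$\max_cZ(c)/n\ge\frac{e^{R-1}}{2(D+1)}.$$

The even moments of a coordinate on the unit sphere of $\mathbb R^k$ are at most those of $N(0,1/k)$. Averaging over $c$ therefore gives $\min_cZ(c)/n\le e^{R^2/(2k)}$. Thus
$$\log\frac1{\mathcal I_R(P)}\ge R-\frac{R^2}{2k}-\log\big(2e(D+1)\big).$$

Here $k\ge\max(D,R)$. If $R\ge4\log D$, then $R-R^2/(2k)\ge2\log D$. If $R<4\log D$, then $R^2/(2k)\to0$, while $R-\log D\to\infty$ by assumption. In either case the right side tends to infinity. ∎
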